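# When Is Capra-Convexity Decided by Pairs of Points?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chancelier, De Lara, Le Franc and Rakotomandimby characterized the Capra-convex subsets of $\mathbb R^n$ by an equation involving a closed convex hull, and made this equation explicit for rotund norms. We study an explicit test that makes sense for every norm. Its main requirement is that the set contain $x+x'$ whenever it contains $x$ and $x'$ with $\|x+x'\|=\|x\|+\|x'\|$. We prove that this test characterizes the Capra-convex subsets of a Banach space if and only if the norm is Kadec and the faces of the unit ball have the Radon–Nikodým property. This covers all norms on $\mathbb R^n$, the space $\ell_1$ and the nuclear norm. We also find the exact range of validity of a weak version of the test, which includes every reflexive space.

**Keywords.** Capra coupling; abstract convexity; Kadec norm; Radon–Nikodým property

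## 1 Introduction

A closed convex set can be described from outside, as an intersection of half-spaces. It can also be described from inside, as a closed set containing the segment between any two of its points. Abstract convexity keeps the outer description and changes the family of half-spaces. An inner description then has to be found anew, and may not exist.

The constant along primal rays (Capra) coupling was introduced by Chancelier and De Lara [3] to study sparsity. The corresponding convex sets were defined by Chancelier, De Lara, Le Franc and Rakotomandimby [4]. Their main theorem [4, Theorem 2.3], recalled in (2) below, characterizes these sets in $\mathbb R^n$ through the closed convex hull of their radial projection. They deduce three practical conditions, which are sufficient for rotund norms [4, Corollary 2.5], but not for the $\ell_\infty$ norm.

Two other lines of work are close to ours.

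- In finite dimension, Nie and Seppi [13, Corollary 4.7] show that a lower semicontinuous function on the boundary of a bounded convex domain agrees there with its convex envelope if it is convex on boundary segments (see also [2]). Our finite-dimensional Corollary 2.5 can also be derived from their result.
- In Banach spaces, Lin, Lin and Troyanski [10, 11] proved that all unit vectors are denting points of the ball exactly when the norm is rotund and Kadec. García-Castaño and Melguizo-Padial [7] recently showed that this is also the condition for Bishop–Phelps cones to form a neighborhood base of every direction, and used it to separate nonconvex cones. These results account for the rotund case, Corollary 2.6.

Neither line covers nonrotund norms in infinite dimension, such as the $\ell_1$ and nuclear norms of sparse optimization. The question we settle is the following:

> For which source norms can Capra-convexity be tested on pairs of points?

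The rest of §1 collects background. The answer, Theorems 2.3 and 2.4, is stated in §2 with its consequences, and §3 contains examples. The longer proofs are in Appendix A.

### 1.1 Cones and the geometry of the unit ball

Let $X\neq\{0\}$ be a real Banach space, whose norm is called the *source norm*. We write $B$ and $S$ for its closed unit ball and unit sphere, $S^*$ for the unit sphere of $X^*$, and $B^{**}$ for the closed unit ball of $X^{**}\supseteq X$. Convex and closed convex hulls are denoted by $\operatorname{co}$ and $\overline{\operatorname{co}}$.

As in [4], a *cone* is a set stable under multiplication by all $\lambda>0$. It may be nonconvex and may omit $0$. We put $\operatorname{pos}(A)=\{\lambda a: a\in A,\ \lambda\ge0\}$.

By a *face* we mean a set $F_y=\{x\in B:\langle x,y\rangle=1\}$ with $y\in S^*$. The Hahn–Banach theorem shows that the faces cover $S$ and that, for nonzero $x,x'$,

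$$\|x+x'\|=\|x\|+\|x'\|\iff \frac{x}{\|x\|}\text{ and }\frac{x'}{\|x'\|}\text{ lie in a common face.}\tag{1}$$

A closed bounded convex set $C$ has the *Radon–Nikodým property* (RNP) if the following holds [1]. Whenever $(\Omega,\Sigma,P)$ is a probability space and $m:\Sigma\to X$ is a vector measure that vanishes on null sets and satisfies $m(E)/P(E)\in C$ for $P(E)>0$, the measure $m$ has a Bochner integrable density. All closed bounded convex subsets of reflexive spaces and of separable dual spaces have the RNP [5].

We consider three properties of the source norm.

- **(Kad)** The norm is *Kadec*: the weak and norm topologies agree on $S$.
- **(Ext)** If $z,z'\in B^{**}$, $0<\lambda<1$ and $\lambda z+(1-\lambda)z'\in S$, then $z,z'\in X$.
- **(RN)** Every face has the RNP.

### 1.2 The Capra coupling in a Banach space

The *radial projection* is given by $\varrho(x)=x/\|x\|$ for $x\ne0$ and $\varrho(0)=0$. Its range is $S^{(0)}=S\cup\{0\}$. The *Capra coupling* is $c(x,y)=\langle\varrho(x),y\rangle$ on $X\times X^*$. For $f:X\to[-\infty,+\infty]$, set

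$$f^{c}(y)=\sup_{x\in X}\big(c(x,y)-f(x)\big),\qquad f^{cc'}(x)=\sup_{y\in X^*}\big(c(x,y)-f^c(y)\big).$$

Following [4, Definition 2.1], a set $K\subseteq X$ is *Capra-convex* if $\iota_K^{cc'}=\iota_K$, where $\iota_K$ equals $0$ on $K$ and $+\infty$ elsewhere.

Since $\iota_K^c$ is the support function of $\varrho(K)$, the separation theorem gives $\iota_K^{cc'}=\iota_{\overline{\operatorname{co}}(\varrho(K))}\circ\varrho$. Hence

$$K\text{ is Capra-convex}\iff K\text{ is a cone and }\varrho(K)=\overline{\operatorname{co}}(\varrho(K))\cap S^{(0)}.\tag{2}$$

This is [4, Theorem 2.3], whose proof does not depend on the dimension.

## 2 Capra-convex sets and pairs of points

We state the test and the two main theorems in §2.1, and draw consequences in §2.2.

### 2.1 The two-point test and its range of validity

**Definition 2.1.** A set $K\subseteq X$ *passes the two-point test* if:

- **(C1)** $K$ is a cone;
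- **(C2)** $K\cup\{0\}$ is closed;
- **(C3)** either $0\in K$, or some $y\in X^*$ satisfies $\langle x,y\rangle\ge\|x\|$ for all $x\in K$;
- **(C4)** $x+x'\in K$ whenever $x,x'\in K$ and $\|x+x'\|=\|x\|+\|x'\|$.

It *passes the weak two-point test* if it satisfies (C1), (C3), (C4) and:

- **(C2w)** $K\cap S$ is relatively weakly closed in $S$.

For a cone, (C2) means that $K\cap S$ is closed, so (C2w) implies (C2). Conditions (C1)–(C3) restate the three conditions of [4, Corollary 2.4]. They are unchanged when the norm is replaced by an equivalent one.

**Proposition 2.2.** *Every Capra-convex set passes both tests.*

*Proof.* Conditions (C1) and (C2w) follow from (2), as closed convex sets are weakly closed. If $0\notin K$, then $0\notin\overline{\operatorname{co}}(\varrho(K))$. Some $y\in X^*$ is then at least $1$ on $\varrho(K)$, which gives (C3). In the situation of (C4), $\varrho(x+x')$ is a convex combination of $\varrho(x)$ and $\varrho(x')$, so $x+x'\in K$ by (2). ∎

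Our main result determines when the converse holds.

**Theorem 2.3.** *For a real Banach space $X$, the following are equivalent.*

1. *The Capra-convex sets are exactly the sets that pass the two-point test.*
2. *The source norm satisfies* (Kad) *and* (RN).
3. *For every closed set $A\subseteq S$ and every face $F$,*

$$\overline{\operatorname{co}}(A)\cap F=\overline{\operatorname{co}}(A\cap F).\tag{3}$$

Neither separability nor rotundity is assumed. Property (RN) is invisible in the rotund case, where faces have at most one point, but it does not follow from (Kad) (Example 3.5).

The weak test is valid in a larger class of spaces.

**Theorem 2.4.** *For a real Banach space $X$, the following are equivalent.*

1. *The Capra-convex sets are exactly the sets that pass the weak two-point test.*
2. *The source norm satisfies* (Ext) *and* (RN).
3. *Equality* (3) *holds for every relatively weakly closed set $A\subseteq S$ and every face $F$.*

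The proofs give more. When condition 2 of either theorem fails, the corresponding test already accepts a set that is not Capra-convex and has the form $\operatorname{pos}(A)$, where $A\subseteq S$ is countable and meets each face in at most one point.

### 2.2 Dependence on the source norm

Every norm on $\mathbb R^n$ satisfies (Kad) and (RN). Thus (C4) is precisely what is missing from [4, Corollary 2.4].

**Corollary 2.5 (finite dimension).** *For any norm on $\mathbb R^n$, a set $K$ is Capra-convex if and only if it satisfies* (C1), (C2), (C4), *and either $0\in K$ or $0\notin\operatorname{co}(K)$.*

**Corollary 2.6 (rotund balls).** *Conditions* (C1)–(C3) *characterize the Capra-convex subsets of $X$ if and only if the norm is rotund and Kadec.*

The next result shows that, among equivalent norms satisfying (Kad) and (RN), the Capra-convex sets and the equality cases of the triangle inequality determine each other.

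**Corollary 2.7 (comparison of norms).** *Let $\|\cdot\|$ and $\|\cdot\|'$ be equivalent norms on $X$, the second satisfying* (Kad) *and* (RN). *Every Capra-convex set for $\|\cdot\|$ is Capra-convex for $\|\cdot\|'$ if and only if, for all $u,v\in X$,*

$$\|u+v\|'=\|u\|'+\|v\|'\implies\|u+v\|=\|u\|+\|v\|.\tag{4}$$

**Corollary 2.8 (all equivalent norms).** *The two-point test characterizes Capra-convexity for every equivalent norm on $X$ if and only if $\dim X<\infty$. The weak test does so if and only if $X$ is reflexive.*

## 3 Examples

### 3.1 Norms for which the test is valid

**Example 3.1.** For the $\ell_\infty$ norm on $\mathbb R^n$, a cone satisfies (C4) exactly when its intersection with each of the $2n$ cones $\{x:\pm x_i=\|x\|_\infty\}$ is convex. The cone $K_2$ of [4, §3.1] consists of the open rays through $(-1,0)$ and $(-1,\pm1)$. It is not Capra-convex because it omits $(-1,0)+(-1,1)$.

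**Example 3.2.** The space $\ell_1$ and the space of nuclear operators on $\ell_2$ are separable duals, so they satisfy (RN). In both, a sequence of unit vectors converging weak* to a unit vector converges in norm. This is elementary for $\ell_1$; for nuclear operators see [9]. Since the weak* topology is metrizable on the ball, (Kad) follows, and Theorem 2.3 applies.

In particular, a subset of $\ell_1$ is Capra-convex if and only if it satisfies (C1)–(C3) and has a convex intersection with every orthant $\{x:\varepsilon_ix_i\ge0\text{ for all }i\}$, where $\varepsilon_i=\pm1$.

### 3.2 Norms for which the test fails

**Example 3.3.** In $X=\ell_2\oplus_\infty\mathbb R$, let $a_k=(e_k,1-1/k)$, where $(e_k)$ is orthonormal. These unit vectors are uniformly separated and $\|a_j+a_k\|<2$ for $j\neq k$. So $\operatorname{pos}\{a_k:k\ge1\}$ passes the two-point test. It is not Capra-convex, since $a_k\to(0,1)\in S$ weakly. The weak test is valid in this reflexive space.

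**Example 3.4.** Neither test is valid in $c_0$ or in $L^1[0,1]$. In $c_0$, the vector $e_1$ is the midpoint of $(1,1,1,\dots)$ and $(1,-1,-1,\dots)$, so (Ext) fails. In $L^1[0,1]$, the measure $E\mapsto\mathbf 1_E$ has no Bochner density [5]. Its averages lie in the face of probability densities, so (RN) fails.

**Example 3.5.** Let $JT$ be the James tree space, with unit vector basis $(\eta_t)$ indexed by the binary tree. The space $X=JT^*$ satisfies (Kad), by Schachermayer [15, Theorem 4.1]; see also Girardi [8], who proves that it is asymptotically uniformly convex.

Each branch $\gamma$ defines a norm-one functional $\beta_\gamma(x)=\sum_{t\in\gamma}x_t$. It lies in the face $F$ exposed by the root vector $\eta_\emptyset$. Let $P$ be the coin-tossing measure on branches, and let $m(E)$ be the weak* integral of $\beta_\gamma$ over $E$. The averages of $m$ lie in $F$.

Testing against the countably many $\eta_t$ shows that a Bochner density of $m$ would equal $\beta_\gamma$ almost everywhere. But $\|\beta_\gamma-\beta_{\gamma'}\|\ge1$ for $\gamma\ne\gamma'$, so this map is not essentially separably valued. Thus (RN) fails, and neither test is valid for this Kadec norm.

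## 4 Conclusion

The hull equation (2) reduces to closedness, a condition at the origin and a condition on pairs of points exactly when the source norm is Kadec and its faces have the RNP. With weak closedness on the sphere, the Kadec property is replaced by (Ext). In particular, Capra-convex sets have an inner description for every norm on a reflexive space, and for the $\ell_1$ and nuclear norms.

## A Appendix: proofs

We prove sufficiency in §A.1. In §A.2 we set up a general construction of counterexamples, which is applied in §A.3 and §A.4. The theorems and corollaries are deduced in §A.5 and §A.6.

### A.1 Closed convex hulls and faces

The first lemma uses an argument familiar from the Lin–Lin–Troyanski theorem [11].

**Lemma A.1.** (Kad) *implies* (Ext).

*Proof.* Let $x=\lambda z+(1-\lambda)z'\in S$ be as in (Ext). By Goldstine's theorem there are nets $(u_\alpha)$ and $(u'_\beta)$ in $B$ converging weak* to $z$ and $z'$. The product net $w_{\alpha\beta}=\lambda u_\alpha+(1-\lambda)u'_\beta$ lies in $B$ and converges weakly to $x$, so $\|w_{\alpha\beta}\|\to1$. Applying (Kad) to the normalized net gives $w_{\alpha\beta}\to x$ in norm.

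Since $\lambda(u_\alpha-u_{\alpha'})=w_{\alpha\beta}-w_{\alpha'\beta}$, the net $(u_\alpha)$ is norm Cauchy. Hence $z\in X$, and then $z'\in X$. ∎

The use of the RNP to obtain representing measures on noncompact sets goes back to Edgar [6]; see also [1].

**Lemma A.2.** *Assume* (Ext) *and* (RN). *Then* (3) *holds for every relatively weakly closed $A\subseteq S$ and every face $F=F_y$.*

*Proof.* The inclusion $\supseteq$ is clear. Let $x\in\overline{\operatorname{co}}(A)\cap F$. Let $L$ be the weak* closure of $A$ in $B^{**}$, so that $L\cap S=A$.

In a locally convex space, every point of the closed convex hull of a compact set is the barycenter of a Radon probability measure on that set [14, Proposition 1.2]. Let $\mu$ be such a measure on $L$ with barycenter $x$. Since $\langle z,y\rangle\le1$ on $L$ and $\langle x,y\rangle=1$, we have $\langle z,y\rangle=1$ for $\mu$-almost every $z$.

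For Borel $E\subseteq L$, define $m(E)\in X^{**}$ by

$$\langle m(E),\phi\rangle=\int_E\langle z,\phi\rangle\,d\mu(z),\qquad\phi\in X^*.$$

Then $\|m(E)\|\le\mu(E)$, so $m$ is countably additive. If $0<\mu(E)<1$, then $x$ is a proper convex combination of $m(E)/\mu(E)$ and $m(L\setminus E)/\mu(L\setminus E)$, and (Ext) gives $m(E)\in X$. In the other cases $m(E)\in\{0,x\}$. So $m$ is $X$-valued, and its averages lie in $F$.

By (RN), $m$ has a Bochner density $g:L\to X$. For each $\phi\in X^*$ we then have $\langle g(z),\phi\rangle=\langle z,\phi\rangle$ almost everywhere.

By Lusin's theorem, there are compact sets $L_n\subseteq L$ with $\mu(L_n)>1-1/n$ on which $g$ is weak*-to-norm continuous. Replace $L_n$ by the support of $\mu|_{L_n}$. Continuous functions that agree almost everywhere on $L_n$ now agree everywhere on it. Hence every $z\in L_n$ satisfies $z=g(z)\in X$ and $\langle z,y\rangle=1$. This shows that $L_n\subseteq A\cap F$.

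Since $\bigcup_nL_n$ has full measure, $\langle x,\phi\rangle\le\sup_{a\in A\cap F}\langle a,\phi\rangle$ for all $\phi\in X^*$. By separation, $x\in\overline{\operatorname{co}}(A\cap F)$. ∎

### A.2 Points in general position on the sphere

Let $\tau$ be the norm topology or the weak topology. A *$\tau$-obstruction* is a countable $\tau$-closed set $A\subseteq S$ such that

$$\|a+b\|<2\ \text{ for all distinct }a,b\in A,\qquad\text{and}\qquad\overline{\operatorname{co}}(A)\cap S\ne A.$$

We say that a sequence $(u_k)$ *surrounds* $x$ if $x\in\overline{\operatorname{co}}\{u_k:k\ge n\}$ for every $n$. This holds when the sequence lists, one after another, nonempty finite sets $G_1,G_2,\dots$ with $\operatorname{dist}(x,\operatorname{co}G_n)\to0$. Adding a norm-null sequence changes neither the surrounded points nor the $\tau$-cluster points.

We will obtain obstructions by perturbing such sequences. The difficulty is that a small perturbation cannot move two points out of the interior of a common face. The following notions keep track of such faces. For $b\in S$, write $U(b,\eta)=\{s\in S:\|s-b\|<\eta\}$. Open subsets of $S$ are taken in the relative norm topology.

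- A *cell* is a pair $(V,y)$, with $V\subseteq S$ open, $y\in S^*$ and $V\cap F_y\neq\emptyset$, such that no $F_{y'}$ with $y'\ne y$ contains a nonempty open subset of $V$. It lies *in* $U$ if $V\subseteq U$.
- A *chain* is a finite (possibly empty) or infinite sequence of cells $(V_k,y_k)$ such that $V_k\cap F_{y_j}=\emptyset$ for $j<k$.

**Lemma A.3.** *Consider a finite chain with functionals $y_1,\dots,y_k$.*

(a) *If an open set $U\subseteq S$ is not covered by $F_{y_1},\dots,F_{y_k}$, the chain can be prolonged by a cell in $U$.*

(b) *Let $\|u\|<1$, and let $v\ne0$ be annihilated by $y_1,\dots,y_k$. Let $b^+,b^-$ be the two points where the line $u+\mathbb Rv$ meets $S$. For every $\eta>0$, the chain can be prolonged by a cell in $U(b^+,\eta)$ followed by a cell in $U(b^-,\eta)$.*

*Proof.* (a) The set $U'=U\setminus\bigcup_jF_{y_j}$ is open and nonempty. Suppose that some face $F_y$ contains a nonempty open set $V\subseteq U'$. Two functionals equal to $1$ on a nonempty open subset of $S$ agree on the open cone it generates, hence everywhere. So $(V,y)$ is a cell. If there is no such face, take $V=U'$ and any $y$ such that $F_y$ meets $U'$.

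(b) We have $\langle b^\pm,y_j\rangle=\langle u,y_j\rangle<1$ for $j\le k$. The segment $[b^-,b^+]$ contains $u$, so $\|b^++b^-\|<2$ by (1). Decrease $\eta$ so that $\|b^++b^-\|<2-\eta$.

By (a), we can add a cell $(V_{k+1},y_{k+1})$ in $U(b^+,\eta)$. As $F_{y_{k+1}}$ meets $V_{k+1}$, we get $\langle b^+,y_{k+1}\rangle>1-\eta$, and therefore $\langle b^-,y_{k+1}\rangle<1$. So (a) applies again, to $U(b^-,\eta)$. ∎

**Lemma A.4.** *Let $(b_k)$ be a sequence in $S$ that surrounds some $x\in S$ and has no $\tau$-cluster point in $X$. Suppose that there is an infinite chain with $V_k\subseteq U(b_k,\eta_k)$ and $\eta_k\to0$. Then there is a $\tau$-obstruction.*

*Proof.* The product $\prod_iV_i$ is completely metrizable. For $j<k$, we claim that its closed subset

$$N_{jk}=\{(a_i):\|a_j+a_k\|=2\}$$

has empty interior.

Otherwise there are nonempty open sets $V'\subseteq V_j$ and $V''\subseteq V_k$ such that $\|a'+a''\|=2$ for all $a'\in V'$ and $a''\in V''$. Fix such a pair, and a face $F_y$ containing both points. For all small $h\in X$ we have $\varrho(a'+h)\in V'$ and $\varrho(a''-h)\in V''$. By (1),

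$$\|a'+h\|+\|a''-h\|=\|a'+a''\|=\langle a'+h,y\rangle+\langle a''-h,y\rangle .$$

It follows that $\|a'+h\|=\langle a'+h,y\rangle$ for all small $h$. So $F_y$ contains a neighborhood of $a'$ in $S$, and the definition of a cell forces $y=y_j$. Then $a''\in V_k\cap F_{y_j}$, which is impossible. This proves the claim.

By Baire's theorem there are $a_k\in V_k$ with $\|a_j+a_k\|<2$ for all $j\neq k$. In particular the $a_k$ are distinct. Since $\|a_k-b_k\|\to0$, the sequence $(a_k)$ surrounds $x$ and has no $\tau$-cluster point. Each tail $\{a_k:k\ge n\}$ is therefore $\tau$-closed, and a tail that omits $x$ is a $\tau$-obstruction. ∎

### A.3 Necessity of (Ext) and (RN)

**Lemma A.5.** *If a sequence $(u_k)$ in $B$ surrounds some $x\in S$ and has no weak cluster point, then there is a weak obstruction.*

*Proof.* Replacing $u_k$ by $(1-1/k)u_k$, we may assume that $\|u_k\|<1$. The closed linear span $Z$ of the sequence is separable. It is infinite-dimensional, since there is no cluster point.

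Each $w\in Z$ has a weak neighborhood $\{u:|\langle u-w,\phi\rangle|<1\text{ for }\phi\in\Phi\}$, with $\Phi\subseteq X^*$ finite, that contains $u_k$ for only finitely many $k$. By the Lindelöf property, countably many of these neighborhoods cover $Z$. Call them $W_1,W_2,\dots$, with defining sets $\Phi_1,\Phi_2,\dots$

We build a chain by induction. At step $k$, choose $v_k\in Z\setminus\{0\}$ annihilated by $\Phi_1\cup\dots\cup\Phi_k$ and by the functionals already in the chain. Apply Lemma A.3(b) to $u_k$, $v_k$ and $\eta=1/k$, obtaining points $b_k^\pm\in S\cap Z$.

Since $u_k\in[b_k^-,b_k^+]$, the sequence $b_1^+,b_1^-,b_2^+,b_2^-,\dots$ surrounds $x$. For $k\ge i$, we have $b_k^\pm\in W_i$ if and only if $u_k\in W_i$. So this sequence has no weak cluster point in $Z$, and hence none in $X$, because $Z$ is weakly closed. Lemma A.4 applies. ∎

The first half of the next proof adapts James's classical construction of sequences without weak cluster points. The second half uses the standard martingale approach to the RNP [5], with a norming argument as in Neveu [12, §V-2].

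**Lemma A.6.** *If* (Ext) *or* (RN) *fails, there is a weak obstruction.*

*Proof.* In each case we construct a sequence to which Lemma A.5 applies.

**Suppose that (Ext) fails.** After shortening the segment, we have $x=(z+z')/2\in S$ with $z,z'\in B^{**}\setminus X$. Fix $0<d<\operatorname{dist}(z,X)$. For a finite-dimensional subspace $H\subseteq X$, the restriction of $z$ to $H^\perp\subseteq X^*$ has norm $\operatorname{dist}(z,H)>d$.

We choose $\phi_k\in S^*$ and $u_k,u_k'\in B$ by induction. First take $\phi_k$ vanishing on $u_1,\dots,u_{k-1}$, with $\langle z,\phi_k\rangle>d$. Put

$$C_k=\{u\in B:\langle u,\phi_j\rangle>d\text{ for all }j\le k\}.$$

By Goldstine's theorem, $z$ and $z'$ lie in the weak* closures of $C_k$ and $B$ respectively. So $2x$ lies in the weak closure of the convex set $C_k+B$, hence in its norm closure. Choose $u_k\in C_k$ and $u_k'\in B$ with $\|u_k+u'_k-2x\|<1/k$.

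A weak cluster point $u$ of $(u_k)$ would satisfy $\langle u,\phi_j\rangle\ge d$ for all $j$. It would also lie in the closed span of the $u_k$, on which $\phi_j\to0$ pointwise. So $(u_k)$ has no weak cluster point. Neither has $(u_k')$, because $u_k+u_k'\to2x$. The sequence $u_1,u_1',u_2,u_2',\dots$ surrounds $x$ and is as required.

**Suppose that (RN) fails.** Let $m$ be a vector measure on $(\Omega,\Sigma,P)$ with averages in a face $F$ and no density.

*Step 1: a divergent martingale.* For a finite measurable partition $\pi$, let $M_\pi$ equal $m(E)/P(E)$ on each nonnull $E\in\pi$, and a fixed point of $F$ elsewhere. If the net $(M_\pi)$ were Cauchy in $L^1(P;X)$, its limit would be a density. So there are $r>0$ and successively finer partitions $\pi_n$ such that $M_n=M_{\pi_n}$ satisfies $\mathbb E\|M_{n+1}-M_n\|\ge3r$.

The $M_n$ form an $F$-valued martingale for the filtration $\mathcal F_n=\sigma(\pi_n)$. They are uniformly bounded, so Fatou's lemma shows that

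$$D=\{\limsup_n\|M_{n+1}-M_n\|>2r\}$$

has positive probability.

*Step 2: no weak cluster point.* Let $Z$ be the closed span of the values of the $M_n$, and let $Q$ be a countable dense subset of $Z$. Choose $(\phi_j)$ in $S^*$ with $\|w\|=\sup_j\langle w,\phi_j\rangle$ for all $w\in Z$. For $p\in Q$, the scalar martingale convergence theorem defines, almost surely, the bounded random variable

$$h_p=\sup_j\lim_n\langle M_n-p,\phi_j\rangle .$$

For each $j$ we have $\langle M_n-p,\phi_j\rangle\le\mathbb E[h_p\mid\mathcal F_n]$. Thus, almost surely,

$$\|M_n-p\|\le\mathbb E[h_p\mid\mathcal F_n]\longrightarrow h_p .$$

Consequently $\limsup_n\|M_{n+1}-M_n\|\le2h_p$, and so $h_p>r$ almost surely on $D$. The events

$$E_{p,N}=\Big\{\max_{j\le N}\langle M_n-p,\phi_j\rangle>r\ \text{ for all }n\ge N\Big\}$$

increase with $N$, and therefore cover $D$ up to a null set. Choose integers $N_p$ with $\sum_{p\in Q}P(D\setminus E_{p,N_p})<P(D)$. Then $E=\bigcap_{p\in Q}E_{p,N_p}$ has positive probability.

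Let $(u_k)$ list the finite sets $G_n=M_n(E)\subseteq F$ one after another. Given $w\in Z$, choose $p\in Q$ with $\|w-p\|<r$. The set $\{u:\max_{j\le N_p}\langle u-p,\phi_j\rangle<r\}$ is a weak neighborhood of $w$ that misses $G_n$ for all $n\ge N_p$. So $(u_k)$ has no weak cluster point.

*Step 3: a surrounded point.* Put $x_n=\mathbb E[M_n\mathbf 1_E]/P(E)\in\operatorname{co}G_n$ and $\theta_n=\mathbb E[\mathbf 1_E\mid\mathcal F_n]$. For $k\ge n$, the martingale property gives

$$P(E)\,\|x_k-x_n\|=\big\|\mathbb E[M_k(\theta_k-\theta_n)]\big\|\le\mathbb E|\theta_k-\theta_n| .$$

Since $(\theta_n)$ converges in $L^1$, the sequence $(x_n)$ converges to some $x\in F\subseteq S$. Hence $(u_k)$ surrounds $x$. ∎

### A.4 Necessity of (Kad)

**Lemma A.7.** *If* (Kad) *fails, there is a norm obstruction.*

*Proof.* The space $X$ is infinite-dimensional. There are $x\in S$, $\delta>0$ and a net $(s_\alpha)$ in $S$ converging weakly to $x$, with $\|s_\alpha-x\|\ge3\delta$. For $\Phi\subseteq X^*$, write $\ker\Phi$ for the common kernel of its elements.

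We construct by induction nonempty finite sets $G_n\subseteq S$, together with a chain having one cell for each point of each $G_n$, such that:

- $\operatorname{dist}(x,\operatorname{co}G_n)\to0$;
- the distance from $G_n$ to $T_n=\bigcup_{i<n}G_i$ is at least a positive constant independent of $n$;
- the cell attached to $b\in G_n$ lies in $U(b,2/n)$.

The sequence listing the $G_n$ then surrounds $x$ and has no norm cluster point, so Lemma A.4 completes the proof. The construction depends on whether the following statement holds.

> $(*)$ There is $r>0$ such that, for every $\varepsilon>0$ and every finite $\Phi\subseteq X^*$, some $v\in\ker\Phi$ satisfies $\|v\|=r$ and $\max_\pm\|x\pm v\|<1+\varepsilon$.

**Case 1: $(*)$ holds.** At step $n$, put $u=x/(1+1/n)$. For each $p\in T_n$, choose $\phi_p\in S^*$ with $\langle u-p,\phi_p\rangle=\|u-p\|$. Let $\Phi$ consist of the $\phi_p$ and the functionals already in the chain. Take $v$ from $(*)$ with $\varepsilon=1/n$. Apply Lemma A.3(b) with $\eta=1/n$, and set $G_n=\{b^+,b^-\}$. Then $u\in\operatorname{co}G_n$ and $\|u-x\|\le1/n$.

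The points $u\pm v/(1+1/n)$ lie in the open unit ball, so $\|b^\pm-u\|\ge r/2$. For $p\in T_n$, evaluation by $\phi_p$ and the triangle inequality give

$$\|b^\pm-p\|\ge\max\{\|u-p\|,\ r/2-\|u-p\|\}\ge r/4 .$$

**Case 2: $(*)$ fails.** At step $n$, put $\eta=1/(n+1)$. Using the failure of $(*)$ for $r=\eta^2$, choose $\varepsilon\in(0,\eta)$ and a finite set $\Phi\subseteq X^*$ such that

$$v\in\ker\Phi,\ \|v\|=\eta^2\implies\max_\pm\|x\pm v\|\ge1+\varepsilon.\tag{5}$$

For every $p\in X$, weak lower semicontinuity of the norm and the triangle inequality give

$$\liminf_\alpha\|s_\alpha-p\|\ge\max\{\|x-p\|,\ 3\delta-\|x-p\|\}>\delta .$$

By Mazur's theorem, there is a finite convex combination $u=\sum_i\lambda_ib_i$ with $\|u-x\|<\varepsilon$, where the $b_i\in S$ are at distance at least $\delta$ from $T_n$.

Let $I$ be the set of indices $i$ for which $U(b_i,2\eta)$ can be covered by finitely many faces, and let $\lambda=\sum_{i\in I}\lambda_i$. We claim that $\lambda<\eta$.

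Choose a finite set $\Psi\subseteq S^*$ whose faces cover $\bigcup_{i\in I}U(b_i,2\eta)$, and a unit vector $w\in\ker(\Phi\cup\Psi)$. Let $i\in I$ and $1-\eta<t<1$. Every point of the segment $tb_i+[-\eta,\eta]w$ is at distance less than $2\eta$ from $b_i$. Every $\psi\in\Psi$ is at most $t<1$ on this segment. So the segment misses $S$. Its midpoint has norm $t<1$, hence the whole segment lies in $B$. Letting $t\to1$ gives $b_i\pm\eta w\in B$.

Taking the convex combination, we obtain $u\pm\lambda\eta w\in B$. If $\lambda\ge\eta$, then $u\pm\eta^2w\in B$, and so $\|x\pm\eta^2w\|<1+\varepsilon$. This contradicts (5) and proves the claim.

Set $G_n=\{b_i:i\notin I\}$. This set is nonempty, and renormalizing the remaining weights gives

$$\operatorname{dist}(x,\operatorname{co}G_n)\le\varepsilon+2\lambda<3\eta .$$

For $b\in G_n$, no finite family of faces covers $U(b,2\eta)$. By Lemma A.3(a), we can prolong the chain by a cell in each of these sets in turn. ∎

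### A.5 Proof of Theorems 2.3 and 2.4

Let $\tau$ be the norm topology for Theorem 2.3, and the weak topology for Theorem 2.4.

**(2 ⟹ 3)** For Theorem 2.4 this is Lemma A.2. For Theorem 2.3, (Kad) implies (Ext) by Lemma A.1, and it makes closed subsets of $S$ relatively weakly closed. So Lemma A.2 applies again.

**(3 ⟹ 1)** By Proposition 2.2, it suffices to show that a set $K$ passing the relevant test satisfies (2). Put $A=K\cap S$, and let $x\in\overline{\operatorname{co}}(\varrho(K))\cap S^{(0)}$. We must show that $x\in K$.

Suppose that $x=0$. If $0\notin K$, then (C3) gives a functional that is at least $1$ on $\overline{\operatorname{co}}(\varrho(K))$, which is absurd. So $x\in K$.

Suppose that $x\in S$. Since $\varrho(K)\subseteq A\cup\{0\}$, we can write $x=\lim t_nu_n$ with $t_n\in[0,1]$ and $u_n\in\operatorname{co}A$. As $\|x\|=1$, we get $t_n\to1$, so $x\in\overline{\operatorname{co}}(A)$. Let $F$ be a face containing $x$. The set $A\cap F$ is closed, and it is convex by (C1), (C4) and (1). By (3), $x\in A\cap F\subseteq K$.

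**(1 ⟹ 2)** Suppose that condition 2 fails. A weak obstruction is also a norm obstruction, so Lemmas A.6 and A.7 provide a $\tau$-obstruction $A$. Let $K=\operatorname{pos}(A)$. This cone contains $0$, and $K\cap S=A$ is $\tau$-closed. By (1), two nonzero elements of $K$ give equality in the triangle inequality only if they lie on the same ray, so (C4) holds.

Thus $K$ passes the relevant test. It violates (2), because $\overline{\operatorname{co}}(A)\cap S\ne A$. ∎

### A.6 Proof of the corollaries

*Corollary 2.5.* By Theorem 2.3, we only need to rewrite (C3). Assume (C1), (C2) and $0\notin K$. Then $\varrho(K)=K\cap S$ is compact, and so is its convex hull. Hence (C3) is equivalent to $0\notin\operatorname{co}(\varrho(K))$. By rescaling coefficients, this is equivalent to $0\notin\operatorname{co}(K)$. ∎

*Corollary 2.6.* For a rotund norm, faces have at most one point. Then (RN) holds and (C4) follows from (C1), so Theorem 2.3 gives the claim for such norms. If the norm is not rotund, take distinct $a,b$ in one face. The set $\operatorname{pos}\{a,b\}$ satisfies (C1)–(C3) but not (C4), so it is not Capra-convex. ∎

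*Corollary 2.7.* If (4) holds, a set passing the test for $\|\cdot\|$ passes it for $\|\cdot\|'$. Proposition 2.2 and Theorem 2.3 give the inclusion.

Conversely, let $u,v$ violate (4). They are then linearly independent. Put $K=\operatorname{pos}\{u,v\}$. For $\|\cdot\|$, the triangle $\operatorname{co}\{0,\varrho(u),\varrho(v)\}$ meets $S^{(0)}$ only at its vertices, by (1). So $K$ is Capra-convex for $\|\cdot\|$, by (2). It fails (C4) for $\|\cdot\|'$, since $u+v\notin K$. ∎

*Corollary 2.8.* Finite-dimensional spaces satisfy (Kad) and (RN), and reflexive spaces satisfy (Ext) and (RN), whatever the norm.

For the converses, renorm $X$ as $H\oplus_\infty\mathbb R$, where $H$ is a closed hyperplane. If $\dim H=\infty$, then $(0,1)$ lies in the weak closure of $\{(h,1):\|h\|=1\}$, so (Kad) fails. If $H$ is not reflexive, take $z\in H^{**}\setminus H$ of norm one. Then $(0,1)$ is the midpoint of $(z,1)$ and $(-z,1)$, so (Ext) fails. Theorems 2.3 and 2.4 conclude the proof. ∎
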